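# Can correlated attempts make slotted ALOHA more reliable? Sharp bounds for small shortfalls and for light load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted ALOHA with $N$ slots and $bN$ participants, where a slot delivers its messages if it carries at most $\kappa$ of them. König and Kwofie compared the large deviations of this system under a local and a global access rule. We admit every rule without feedback in which the participants independently draw sets of slots from a common distribution, and ask which rule makes a low throughput least likely.

Fix a uniform load with at most one attempt per participant on average. We prove that the global rule has the best exponential rate for all throughput levels sufficiently close to the mean, provided that the load does not maximize the mean. If the load is light, it is best for all levels between zero and the mean. In both cases, a positive share of repeated attempts makes the rate strictly worse. We also treat arbitrary loads with at most $d$ attempts per participant, where $d$ exceeds the throughput-optimal mean number of attempts. There we identify the best rate for levels within $c/d$ of the maximal mean throughput. The main tool is a product inequality for a non-monotone function of dependent Poisson variables.

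## 1. Introduction and main results

### 1.1. Introduction

König and Kwofie [KK23] analyse two ways of accessing a slotted medium. Under the *local* rule, a participant tosses a coin in every slot. Under the *global* rule, it tosses one coin and, on success, picks one slot uniformly. The limiting throughput is the same, but the rate functions differ. The number of attempts fluctuates less under the global rule, which they regard as an advantage [KK23, Remark 1.4].

These are two members of a very large family. Without any further infrastructure, a participant could send in bursts, hop periodically, or draw its slots from a code or a block design. Could such a rule make bad events exponentially less likely than the global rule does?

There is reason to think so. A slot can be wasted by too few attempts or by too many, so one might correlate the slots in such a way that trouble in one protects another. For the same reason, correlation inequalities for monotone functions do not apply.

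We show that this hope fails in the following regimes:

- (a) small shortfalls at any fixed uniform load at which the global rule is defined, except the throughput-optimal one, with no further restriction on the rule;
- (b) shortfalls to any positive level at a light uniform load, again with no further restriction;
- (c) small shortfalls from the maximal mean throughput, with arbitrary loads and a bounded number of attempts per participant.

Sections 1.2–1.4 contain the model and the results, and Section 1.5 discusses earlier work. We prove the product inequality in Section 2 and the theorems in Section 3.

### 1.2. Description of the model

Fix $b>0$ and $\kappa\in\mathbb N$. The slots are indexed by $[N]=\{1,\dots,N\}$, and there are $n=bN$ participants. We let $N\to\infty$ through values for which $n$ is an integer.

An **access rule** is a probability measure $\pi$ on the subsets of $[N]$. Under $\mathbb P_\pi$, each participant independently draws a set $T$ from $\pi$ and makes one attempt in each slot of $T$. If $X_j$ is the number of attempts in slot $j$, the number of successes is
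$$S_N=\sum_{j=1}^N f(X_j),\qquad f(k)=k\,\mathbf 1\{k\le\kappa\}.$$
This is the interference-based scenario of [KK23]. We call $\lambda_j=\mathbb E_\pi X_j$ the *load* of slot $j$.

**Classes of rules:**

- $\mathcal B_N(p)$ consists of the *balanced* rules, for which $\pi(\{T:j\in T\})=p/N$ for every $j$. All loads then equal $bp$.
- $\mathcal D_N(d)$ consists of the rules with *budget* $d$, for which $|T|\le d$ almost surely. Their loads are arbitrary.

The local rule (L) includes each slot independently with probability $p/N$. The global rule (G), defined for $p\le1$, gives mass $p/N$ to each singleton and mass $1-p$ to the empty set. Both are balanced.

### 1.3. Quantities and questions of interest

For $X$ with the Poisson distribution $\mathrm{Poi}_\lambda$, put
$$F(\lambda)=\mathbb E f(X),\qquad M_\theta(\lambda)=\mathbb E\,e^{-\theta f(X)}.$$
We have $F'(0)=1$, $F'(\infty)=0$ and
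$$F''(\lambda)=e^{-\lambda}\frac{\lambda^{\kappa-1}}{(\kappa-1)!}(\lambda-\kappa-1).$$
Hence $F'$ has exactly one zero $\lambda_*$. It maximizes $F$, and $F''(\lambda_*)<0$. We write $p_*=\lambda_*/b$, $s_*=F(\lambda_*)$ and $s_p=F(bp)$.

We want to minimize $\mathbb P_\pi(S_N\le sN)$ over $\pi$ on the exponential scale. The answers involve the rates
$$I^{(p)}_{\rm L}(s)=\sup_{\theta\ge0}\big[-\theta s-\log M_\theta(bp)\big],\qquad I_*(s)=\sup_{p>0}I_{\rm L}^{(p)}(s),$$
$$I^{(p)}_{\rm G}(s)=\sup_{\theta\ge0,\ t>0}\big[-\theta s-\log M_\theta(tbp)-b(t-1-\log t)\big].$$
They are finite, because $M_\theta(\lambda)\ge \mathbb P(X=0)+\mathbb P(X>\kappa)$ is bounded away from zero. For $0<s<s_p$,
$$0<I^{(p)}_{\rm L}(s)\le I^{(p)}_{\rm G}(s)\le I_*(s).\tag{1.1}$$
A Chernoff bound (Section 3.1) gives
$$\mathbb P_{\rm G}(S_N\le sN)\le e\sqrt n\;e^{-NI^{(p)}_{\rm G}(s)}.\tag{1.2}$$

We measure the distance of a balanced rule from (G) by
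$$\alpha(\pi)=b\sum_{|T|\ge2}|T|\,\pi(T)\in[0,bp].$$
This is the mean number of attempts per slot made by participants who attempt more than once. It vanishes only for (G). For (L), it tends to $bp(1-e^{-p})$.

### 1.4. Our results

#### 1.4.1. Fixed load

**Theorem 1.1 (Small shortfalls).** *Let $p\in(0,1]$ with $p\ne p_*$. There is $s_0\in(0,s_p)$ such that, for every $s\in(s_0,s_p)$, there is $c>0$ with*
$$\frac1N\log\mathbb P_\pi(S_N\le sN)\ \ge\ -I^{(p)}_{\rm G}(s)+c\,\alpha(\pi)-o(1),\qquad N\to\infty,\tag{1.3}$$
*uniformly in $\pi\in\mathcal B_N(p)$.*

*If $p=p_*\le1$, then for every $d$ the same holds with $c=0$, uniformly in $\pi\in\mathcal B_N(p)\cap\mathcal D_N(d)$, with $s_0$ depending on $d$.*

The first assertion puts no restriction on the sizes or overlaps of the sets, and $s_0$ does not depend on the rule. Together with (1.2), it gives
$$\lim_{N\to\infty}\frac1N\log\inf_{\pi\in\mathcal B_N(p)}\mathbb P_\pi(S_N\le sN)=\lim_{N\to\infty}\frac1N\log\mathbb P_{\rm G}(S_N\le sN)=-I_{\rm G}^{(p)}(s).$$
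Moreover, a sequence of rules can attain this rate only if $\alpha(\pi)\to0$.

**Theorem 1.2 (Light load).** *Let $p\in(0,1)$ and suppose that $\bar\lambda=bp/(1-p)$ satisfies*
$$\sum_{k\ge\kappa}(k+1)^2\,\frac{\bar\lambda^k}{k!}\le\frac1{12}.\tag{1.4}$$
*Then, for every $s\in(0,s_p)$, there is $c>0$ such that (1.3) holds uniformly in $\pi\in\mathcal B_N(p)$.*

Condition (1.4) holds whenever $\bar\lambda\le\kappa/60$. For any fixed $\gamma<1/e$, it also holds if $\bar\lambda\le\gamma\kappa$ and $\kappa$ is large. Both claims follow from $(\gamma\kappa)^k/k!\le\gamma^ke^{k-1}$ for $k\ge\kappa$.

#### 1.4.2. Free loads

Now the designer may also choose the loads, and may choose them differently in different slots.

**Theorem 1.3 (Best rate under a budget).** *There is $c=c(b,\kappa)>0$ such that, for every integer $d>p_*$ and every $s\in(s_*-c/d,s_*)$,*
$$\lim_{N\to\infty}\frac1N\log\inf_{\pi\in\mathcal D_N(d)}\mathbb P_\pi(S_N\le sN)=-I_*(s).$$
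*The rate is attained by dividing time into $d$ frames and using a global rule independently in each frame.*

**Remark 1.4 (The safest load).** For $0<s<s_*$, the supremum defining $I_*(s)$ is attained at some $\theta>0$ and $\lambda=bp$. The first-order conditions say that, under the law proportional to $e^{-\theta f}\mathrm{Poi}_\lambda$, the mean number of successes is $s$ and the mean number of attempts is still $\lambda$. At the safest load, a bad event therefore comes with neither too many nor too few attempts; compare [KK23, Theorem 1.15]. For $\kappa=1$ one obtains $\lambda=1$ and
$$I_*(s)=s\log(es)+(1-s)\log\frac{1-s}{1-1/e}.$$
◊

**Remark 1.5 (The constant $1/e$).** At the safest load, the three rates in (1.1) coincide. If $p\le 1$ there, then (L) is as good as (G), and (1.3) cannot hold with $c>0$. As $s\downarrow0$, the safest load tends to the minimizer of $\mathbb P(X=0)+\mathbb P(X>\kappa)$, which is $(\kappa!)^{1/\kappa}\sim\kappa/e$. Taking $b$ large, we see that the constant $1/e$ following Theorem 1.2 cannot be increased. ◊

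**Remark 1.6 (Several channels).** The multi-channel scenario of [KK23] is covered as well. Regard each pair of a slot and a channel as a slot with threshold one. This replaces $(N,b,\kappa)$ by $(\kappa N,b/\kappa,1)$. ◊

**Remark 1.7 (What remains open).** We do not know whether (1.3) with $c=0$ holds for all $p\le1$ and all $s\in(0,s_p)$. Nor do we know whether the budget can be removed at $p=p_*$ or in Theorem 1.3. ◊

### 1.5. Literature remarks

The closest work is [KK23], which proves large-deviation principles for (L) and (G). The functions $I_{\rm L}^{(p)}$ and $I_{\rm G}^{(p)}$ are dual forms of the resulting lower-tail rates. Continuous-time protocols are treated in [KS22]. Repeated transmissions have been optimized for other criteria, such as the delivery of an individual message before a deadline [BK99] and the throughput under interference cancellation [Li11]. We know of no earlier result that optimizes the large-deviation rate of the throughput over general distributions of slot sets.

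Structure can help in related problems. For a fixed number of participants and a different success criterion, Hajek [H87] conjectured that a uniform choice of pattern is optimal. Körner and Marton [KM88] disproved this.

Proposition 2.3 below is similar in spirit to Lovász's local form of Sidorenko's conjecture [Lo11], in that a non-negative leading term must dominate all others uniformly in the underlying structure. The change of measure in Section 3 is classical [DZ10]. Lemma 2.1(b) is a standard high-temperature contraction estimate, included with its proof; see [W04] for related spectral gap bounds.

## 2. A product inequality

### 2.1. Poisson systems and their tilts

Consider a finite list of sets $T\subset[N]$, repetitions allowed, with intensities $w_T\ge0$. Under $\mathbf P_w$, let the $\eta_T$ be independent with laws $\mathrm{Poi}_{w_T}$. Put
$$|\eta|=\sum_T\eta_T,\qquad X_j=\sum_{T\ni j}\eta_T,\qquad S=\sum_jf(X_j),$$
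$$\lambda_j=\sum_{T\ni j}w_T,\qquad w_{ij}=\sum_{T\ni i,j}w_T.$$
If $w=n\pi$, with the empty set included, then conditioning on $|\eta|=m$ gives the model with $m$ participants.

Throughout this section, all sets have size at most $d$, and
$$\theta\ge0,\qquad \varepsilon:=\theta d\le1,\qquad |\beta|\le1.$$
We write $f_\beta(k)=f(k)-\beta k$, and define $F_\beta$ and $M_{\theta,\beta}$ as $F$ and $M_\theta$ with $f_\beta$ in place of $f$. The forward differences satisfy $|\Delta f_\beta|\le 2\kappa$ and $|\Delta^2f_\beta|\le2\kappa$.

Let $J$ be a set of slots with loads at most $\lambda_{\max}$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\lambda_{\max}$, and never on $N$, $d$ or $w$. Define the probability measure
$$Q_J\ \propto\ \exp\Big(-\theta\sum_{j\in J}f_\beta(X_j)\Big)\mathbf P_w.$$
It satisfies
$$(\eta_T+1)\,Q_J(\eta+\delta_T)=w_TR_T(\eta)\,Q_J(\eta),\tag{2.1}$$
where
$$R_T=\exp\Big(-\theta\sum_{j\in T\cap J}\Delta f_\beta(X_j)\Big)\in[e^{-2\kappa\varepsilon},e^{2\kappa\varepsilon}].$$

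**Lemma 2.1.**

*(a) Let $Y$ be the sum of some of the $\eta_T$, let $y=\mathbf E_wY$, and put $y'=ye^{-2\kappa\varepsilon}$. Then*
$$y'\le E_{Q_J}Y\le ye^{2\kappa\varepsilon},\qquad Q_J(Y=k)\le e^{4\kappa\varepsilon k}\,\mathrm{Poi}_{y'}(k).$$
*If $y\le\lambda_{\max}$, the law of $Y$ under $Q_J$ is within $O(\varepsilon)$ of $\mathrm{Poi}_y$ in total variation.*

*(b) Suppose that $\varepsilon$ is sufficiently small, depending only on $\kappa$ and $\lambda_{\max}$. If $|\Phi(\eta+\delta_T)-\Phi(\eta)|\le1$ for all $\eta$ and $T$, then $\operatorname{Var}_{Q_J}\Phi\le2E_{Q_J}|\eta|$.*

*Proof.* (a) Summing (2.1) gives
$$(k+1)Q_J(Y=k+1)=y\,r_k\,Q_J(Y=k),\qquad r_k\in[e^{-2\kappa\varepsilon},e^{2\kappa\varepsilon}].$$
Summation over $k$ bounds the mean. Iteration and normalization give $Q_J(Y=0)\le e^{-y'}$, and then the pointwise bound. Consequently, the distance to $\mathrm{Poi}_{y'}$ is at most $\sum_k(e^{4\kappa\varepsilon k}-1)\mathrm{Poi}_{y'}(k)$. If $y\le\lambda_{\max}$, both this sum and $y-y'$ are $O(\varepsilon)$.

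(b) Consider the Markov chain in which a point of type $T$ is born at rate $w_TR_T$ and each point dies at rate one. By (2.1), it is reversible for $Q_J$, with Dirichlet form
$$\mathcal E(\Phi)=\sum_Tw_TE_{Q_J}\big[R_T\,(\Phi(\eta+\delta_T)-\Phi(\eta))^2\big].$$
For any type $U$ and small $\varepsilon$,
$$\sum_Tw_T|R_T(\eta+\delta_U)-R_T(\eta)|\le2\kappa\theta e^{2\kappa\varepsilon}\sum_{j\in U\cap J}\lambda_j\le\tfrac12.$$
Couple two copies so that as many births and deaths as possible are shared. At $\ell^1$-distance $m$, the distance falls by one at rate at least $m$ and rises by one at rate at most $m/2$. The semigroup $P_\tau$ therefore contracts Lipschitz constants by $e^{-\tau/2}$. Since $\sum_Tw_TE_{Q_J}R_T=E_{Q_J}|\eta|$, we obtain
$$\operatorname{Var}_{Q_J}\Phi=2\int_0^\infty\mathcal E(P_\tau\Phi)\,d\tau\le2E_{Q_J}|\eta|.\qquad\square$$

### 2.2. Adding one slot

We use the following case of the Fock space covariance identity [LP17, Chapter 18]. For $i\neq j$,
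$$\operatorname{Cov}_w\big(f_\beta(X_i),f_\beta(X_j)\big)=\sum_{k\ge1}\frac{w_{ij}^k}{k!}F_\beta^{(k)}(\lambda_i)F_\beta^{(k)}(\lambda_j).\tag{2.2}$$
This is Parseval's identity for Charlier polynomials, applied after conditioning on the common Poisson summand of $X_i$ and $X_j$. Here $F^{(k)}(\lambda)=\mathbb E\Delta^kf(X)$, so $|F^{(k)}|\le2^k\kappa$.

Write $C_{ij}^{(1)}$ for the covariance (2.2), and put
$$C_{ij}^{(2)}=C_{ij}^{(1)}-w_{ij}F_\beta'(\lambda_j)F_\beta'(\lambda_i-w_{ij}).$$
The next lemma gives two expansions. The second is needed near $\lambda_*$, where the leading term of (2.2) vanishes.

**Lemma 2.2.** *Let $j\in J$, $V\subset J\setminus\{j\}$ and $r\in\{1,2\}$. Then*
$$E_{Q_V}e^{-\theta f_\beta(X_j)}=E_{Q_V}M_{\theta,\beta}(\xi)+\theta^2\sum_{i\in V}C^{(r)}_{ij}+O\Big(\theta^2\varepsilon\sum_{i\in V}w_{ij}^r\Big).$$
*Here $\xi=\lambda_j$ if $r=1$. If $r=2$, then $\xi$ is a random variable with values in $[\lambda_je^{-2\kappa\varepsilon},\lambda_je^{2\kappa\varepsilon}]$.*

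*Proof.* Write $X=X_j$ and $D=\sum_{i\in V}w_{ij}^r$. For $i\in V$, put $Z_i=\sum_{T\ni i,j}\eta_T$ and $Y_i=X_i-Z_i$. Let $\mathcal F$ be generated by the $\eta_T$ with $j\notin T$, so that the $Y_i$ are $\mathcal F$-measurable. For $T\ni j$, define
$$\begin{aligned}
r=1:&\quad\rho(y,z)=f_\beta(y+z)-f_\beta(y),&&u_T=w_T,\\
r=2:&\quad\rho(y,z)=f_\beta(y+z)-f_\beta(y)-z\Delta f_\beta(y),&&u_T=w_T\,e^{-\theta\sum_{i\in T\cap V}\Delta f_\beta(Y_i)}.
\end{aligned}$$
In both cases, the law of $(\eta_T)_{T\ni j}$ under $Q_V$, given $\mathcal F$, is proportional to $e^{-\theta U}\mathbf P_u$, where
$$U=\sum_{i\in V}\rho(Y_i,Z_i).$$
Put $\xi=\sum_{T\ni j}u_T$, which has the stated range. Under $\mathbf P_u$, the variable $X$ has law $\mathrm{Poi}_\xi$. With $g=e^{-\theta f_\beta}$, we therefore have
$$E_{Q_V}[g(X)\mid\mathcal F]-M_{\theta,\beta}(\xi)=\frac{\mathbf E_u\big[(g(X)-\mathbf E_ug(X))(e^{-\theta U}-1)\big]}{\mathbf E_ue^{-\theta U}}.\tag{2.3}$$

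We bound $U$ in two ways. First, $|\rho(y,z)|\le4\kappa z$ and $\sum_iZ_i\le dX$ give $\theta|U|\le4\kappa\varepsilon X$. Second, $|\rho(y,z)|\le2\kappa\binom zr$ gives, for every fixed $a$,
$$\mathbf E_u\big[|U|e^{aX}\big]\le2\kappa\,e^{\xi(e^a-1)}\sum_{i\in V}\frac{(e^au_{ij})^r}{r!}=O(D).\tag{2.4}$$
The same estimate holds with $w$ in place of $u$, with the $Y_i$ still held fixed.

For a suitable $a=a(\kappa)$, Taylor's formula and the first bound yield
$$g(X)-\mathbf E_ug(X)=-\theta\big(f_\beta(X)-F_\beta(\xi)\big)+O(\theta^2e^{aX}),$$
$$e^{-\theta U}-1=-\theta U\big(1+O(\varepsilon e^{aX})\big),\qquad \big(\mathbf E_ue^{-\theta U}\big)^{-1}=1+O(\varepsilon).$$
By (2.4) and $\theta\le\varepsilon$, the expression (2.3) equals
$$\theta^2\,\mathbf E_u\big[(f_\beta(X)-F_\beta(\xi))\,U\big]+O(\theta^2\varepsilon D).$$

On the variables with $T\ni j$, we have $d\mathbf P_u/d\mathbf P_w=1+O(\varepsilon e^{aX})$. Also $F_\beta(\xi)=F_\beta(\lambda_j)+O(\varepsilon)$. Using (2.4) again, we find that the last expectation is
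$$\sum_{i\in V}c_i(Y_i)+O(\varepsilon D),\qquad c_i(y)=\operatorname{Cov}_w\big(f_\beta(X),\rho(y,Z_i)\big).$$
Uniformly in $y$, we have $c_i(y)=O(w_{ij}^r)$. Lemma 2.1(a) thus gives
$$E_{Q_V}c_i(Y_i)=\mathbf E_wc_i(Y_i)+O(\varepsilon w_{ij}^r).$$

Under $\mathbf P_w$, the variable $Y_i$ has law $\mathrm{Poi}_{\lambda_i-w_{ij}}$ and is independent of $(X,Z_i)$. Moreover, $\operatorname{Cov}_w(f_\beta(X),Z_i)=w_{ij}F_\beta'(\lambda_j)$. Hence $\mathbf E_wc_i(Y_i)=C_{ij}^{(r)}$. $\square$

### 2.3. The inequality

**Proposition 2.3.**

*(a) For every $\lambda_0\in(0,\infty)\setminus\{\lambda_*\}$ there are $\delta,c>0$, depending only on $\kappa$ and $\lambda_0$, with the following property. If $\theta d\le\delta$ and all loads equal some $\lambda$ with $|\lambda-\lambda_0|\le\delta$, then*
$$\log\mathbf E_we^{-\theta S}\ge N\log M_\theta(\lambda)+c\,\theta^2\sum_Tw_T\binom{|T|}2.$$

*(b) There is $\delta=\delta(\kappa)>0$ such that, if $\theta d\le\delta$ and $|\lambda_j-\lambda_*|\le\delta$ for all $j\in J$, then*
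$$\log\mathbf E_we^{-\theta\sum_{j\in J}f(X_j)}\ge|J|\inf_{\lambda>0}\log M_\theta(\lambda).$$

*(c) Assertion (a) holds for $\lambda_0=\lambda_*$ with $c=0$.*

*Proof.* We add the slots one at a time, using
$$\mathbf E_we^{-\theta\sum_{j\in J}f_\beta(X_j)}=\prod_{j\in J}E_{Q_{J\cap[j-1]}}e^{-\theta f_\beta(X_j)}.\tag{2.5}$$

(a) Take $\beta=0$ and $J=[N]$. The loads are equal, so every term of (2.2) is non-negative, and $C_{ij}^{(1)}\ge w_{ij}F'(\lambda)^2$. For small $\delta$, Lemma 2.2 with $r=1$ bounds the $j$-th factor in (2.5) below by
$$M_\theta(\lambda)+\tfrac12F'(\lambda_0)^2\,\theta^2\sum_{i<j}w_{ij}.$$
Here $M_\theta(\lambda)\le1$ and $\theta^2\sum_{i<j}w_{ij}\le\theta^2d\lambda\le\lambda$. Take logarithms, sum over $j$, and use $\sum_{i<j}w_{ij}=\sum_Tw_T\binom{|T|}2$.

(b) We allow any $|\beta|\le\delta$. By (2.2),
$$C_{ij}^{(2)}=w_{ij}F_\beta'(\lambda_j)\big(F'(\lambda_i)-F'(\lambda_i-w_{ij})\big)+\sum_{k\ge2}\frac{w_{ij}^k}{k!}F^{(k)}(\lambda_i)F^{(k)}(\lambda_j).$$
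The first term is $O(\delta w_{ij}^2)$, since $F_\beta'(\lambda_j)=O(\delta)$. Replacing both loads by $\lambda_*$ in the series makes another error $O(\delta w_{ij}^2)$ and leaves only non-negative terms. Thus
$$C_{ij}^{(2)}\ge w_{ij}^2\big(\tfrac12F''(\lambda_*)^2-O(\delta)\big).$$
For small $\delta$, this absorbs the error in Lemma 2.2 with $r=2$. We obtain
$$\log\mathbf E_we^{-\theta\sum_{j\in J}f_\beta(X_j)}\ge\sum_{j\in J}\ \min_{|\log(y/\lambda_j)|\le2\kappa\varepsilon}\log M_{\theta,\beta}(y).\tag{2.6}$$
The case $\beta=0$ proves (b).

(c) Let $\theta>0$ and $\psi=\log M_\theta$. Since $\psi''=-\theta F''+O(\theta^2)$, the function $\psi$ is convex on a fixed neighbourhood of $\lambda_*$ for all small $\theta$. Define
$$x=\frac1{1+\psi'(\lambda)},\qquad\beta=\frac{\log x}\theta=F'(\lambda)+O(\theta),\qquad w_T'=w_Tx^{-|T|}.$$
The loads of $w'$ are $\lambda+O(\varepsilon)$. So (2.6) applies to $w'$ and $\beta$ if $\varepsilon$ and $|\lambda-\lambda_*|$ are small enough. A change of intensities gives
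$$\mathbf E_we^{-\theta S}=e^{\sum_T(w_T'-w_T)}\,\mathbf E_{w'}e^{-\theta\sum_jf_\beta(X_j)}.$$
By Bernoulli's inequality,
$$\sum_T(w_T'-w_T)\ge(1/x-1)\sum_Tw_T|T|=N\lambda\psi'(\lambda).$$
For $y=\lambda+O(\varepsilon)$, convexity gives
$$\log M_{\theta,\beta}(y)=y(x-1)+\psi(xy)=\psi(xy)-xy\,\psi'(\lambda)\ge\psi(\lambda)-\lambda\psi'(\lambda).$$
Together with (2.6), these estimates yield $\log\mathbf E_we^{-\theta S}\ge N\psi(\lambda)$. $\square$

**Remark 2.4 (Positive dependence alone is not enough).** Take $\kappa=1$ and three slots, and give each pair of slots intensity $\lambda/2$. Then $X_1+X_2+X_3$ is even, so $S\le2$. The inequality $\mathbf E_we^{-\theta S}\ge M_\theta(\lambda)^3$ therefore fails for large negative $\theta$. ◊

## 3. Proofs of the theorems

### 3.1. Upper bounds

For Rule (G) and $w=n\pi$, the $X_j$ are independent under $\mathbf P_w$, and
$$\mathbf E_w\big[e^{-\theta S}t^{|\eta|}\big]=e^{n(t-1)}M_\theta(tbp)^N.$$
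Markov's inequality and $\mathbf P_w(|\eta|=n)\ge1/(e\sqrt n)$ give (1.2).

Next let $\lambda<bd$, and divide $[N]$ into $d$ frames whose sizes differ by at most one. In each frame independently, let a participant choose at most one slot, each slot with probability $\lambda/n$. For large $N$ this defines a rule in $\mathcal D_N(d)$. Poissonizing each frame separately gives
$$\mathbb P_\pi(S_N\le sN)\le(e\sqrt n)^d\,e^{-NI_{\rm L}^{(\lambda/b)}(s)}.$$

By Jensen's inequality, $I_{\rm L}^{(\lambda/b)}(s)=0$ if $F(\lambda)\le s$. Let $d_0$ be the smallest integer exceeding $p_*$. For $d\ge d_0$ and $s\in(F(bd_0),s_*)$, only loads $\lambda<bd$ therefore matter in the definition of $I_*(s)$. This proves the upper bound in Theorem 1.3.

### 3.2. A general lower bound

A lower bound on exponential moments does not by itself bound a prescribed tail probability from below. We also have to return to exactly $n$ participants. The next lemma does both.

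Let $\pi$ be a rule with $\sum_T|T|\pi(T)\le C$, and put $w=n\pi$. Fix a rectangle $[0,\theta_0]\times[t_-,t_+]$ with $\theta_0>0$ and $0<t_-<1<t_+$.

For each $t$, let $P_t$ be a probability measure under which $\eta$ has law $\mathbf P_{tw}$. It may carry auxiliary variables as well. A *test family with bound $\Gamma$* consists of probability measures $Q=Q_{\theta,t}$, with log-densities $\mathcal L=\log(dQ/dP_t)$, such that:

1. $E_Q|\eta|$ and $E_QS$ are continuous in $(\theta,t)$. Moreover, $E_Q|\eta|\le n-N^{2/3}$ at $t=t_-$, and $E_Q|\eta|\ge n$ at $t=t_+$.
2. $\operatorname{Var}_Q|\eta|+\operatorname{Var}_Q\mathcal L\le CN$.
3. $E_Q\mathcal L+\theta E_QS\le-N\Gamma(\theta,t)$.

**Lemma 3.1.** *Given a test family, put*
$$\Lambda(\theta)=\inf_{t\in[t_-,t_+]}\big[\Gamma(\theta,t)+b(t-1-\log t)\big].$$
*If $s>s_0\ge0$ and $\Lambda(\theta_0)\ge-\theta_0s_0$, then*
$$\frac1N\log\mathbb P_\pi(S_N\le sN)\ge\inf_{0\le\theta\le\theta_0}\big[\theta s+\Lambda(\theta)\big]-o(1).$$
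*The error depends only on $N$, $b$, $C$, $s$, $s_0$ and the rectangle.*

*Proof.* Put $n'=n-N^{2/3}$ and $s'=s-2N^{-1/4}$. Compose the map
$$(\theta,t)\mapsto\big(\theta+E_QS-s'N,\ t+n'-E_Q|\eta|\big)$$
with the nearest-point projection onto the rectangle. By Brouwer's theorem, the composition has a fixed point, which we now use.

Condition 1 forces $E_Q|\eta|=n'$. Also, $E_QS\le s'N$ unless $\theta=\theta_0$, and $E_QS\ge s'N$ unless $\theta=0$.

Under the probability measure $P'=t^{-|\eta|}e^{n(t-1)}P_t$, the configuration $\eta$ has law $\mathbf P_w$. Put
$$\mathcal L'=\log(dQ/dP')=\mathcal L+|\eta|\log t-n(t-1).$$
Non-negativity of relative entropy and Condition 3 give
$$0\le E_Q\mathcal L'\le-N\Lambda(\theta)-\theta E_QS+O(N^{2/3}).\tag{3.1}$$
If $\theta=\theta_0$, this implies $E_QS\le s_0N+O(N^{2/3})<s'N$ for large $N$, a contradiction. Hence $E_QS\le s'N$ and $\theta E_QS=\theta s'N$.

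Consider the event
$$\mathcal A=\big\{S\le sN-N^{3/4},\quad n-2N^{2/3}\le|\eta|\le n,\quad\mathcal L'\le E_Q\mathcal L'+N^{2/3}\big\}.$$
By Markov's inequality, its first condition has $Q$-probability at least $N^{-1/4}/s$. By Chebyshev's inequality, the other two fail with probability $O(N^{-1/3})$. Thus $Q(\mathcal A)=e^{-o(N)}$, and (3.1) yields
$$P'(\mathcal A)\ge e^{N(\theta s+\Lambda(\theta))-o(N)}.$$

It follows that, for some $m\in[n-2N^{2/3},n]$, the model with $m$ participants has at most $sN-N^{3/4}$ successes with at least this probability. Add the remaining $n-m$ participants independently. With probability at least $1/2$, they make at most $N^{3/4}$ attempts. Each additional attempt raises the number of successes by at most one, which finishes the proof. $\square$

For balanced rules we use the lemma in the following form. Put
$$\Lambda_0(\theta)=\min_{t\in[t_-,t_+]}\big[\log M_\theta(tbp)+b(t-1-\log t)\big].$$

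**Lemma 3.2.** *Let $p\le1$. Then $s_0:=-\Lambda_0(\theta_0)/\theta_0$ lies in $(0,s_p)$. Suppose that all rules in a subclass of $\mathcal B_N(p)$ admit test families for large $N$, with a common rectangle, a common constant $C$, and bound*
$$\Gamma(\theta,t)=\log M_\theta(tbp)+c_0(1-e^{-\theta})^2\alpha(\pi)\tag{3.2}$$
*for a fixed $c_0\ge0$. Then (1.3) holds uniformly on that subclass for every $s\in(s_0,s_p)$, with some $c\ge0$. If $c_0>0$, one can take $c>0$.*

*Proof.* For $X\sim\mathrm{Poi}_{bp}$, we have
$$M_\theta(tbp)=e^{-bp(t-1)}\,\mathbb E\,e^{X\log t-\theta f(X)}.$$
If $\theta>0$, the exponent is not constant, so Jensen's inequality gives
$$\log M_\theta(tbp)>-\theta s_p-bp(t-1-\log t).$$
Since $p\le1$, it follows that $\Lambda_0(\theta)>-\theta s_p$. Taking $t=1$ shows that $\Lambda_0(\theta)<0$. Hence $0<s_0<s_p$, and
$$\theta s+\Lambda_0(\theta)\ge\max\{-I,-\theta s_p\},\qquad I=I_{\rm G}^{(p)}(s)>0.$$

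Put $\theta_1=I/(2s_p)$. For $\theta\le\theta_1$,
$$\theta s+\Lambda(\theta)\ge-\frac I2\ge-I+\frac{I}{2bp}\alpha(\pi).$$
For $\theta\ge\theta_1$, the left side is at least $-I+c_0(1-e^{-\theta_1})^2\alpha(\pi)$. Now apply Lemma 3.1. $\square$

In each family below, continuity follows from the explicit probability weights by dominated convergence. We write $h(x)=x\log x-x+1$, so that $\mathrm{Poi}_{xy}$ has relative entropy $yh(x)$ with respect to $\mathrm{Poi}_y$. Note that $h(x)\le(x-1)^2$.

### 3.3. Proof of Theorem 1.1

First let $p\ne p_*$. Proposition 2.3 covers sets of bounded size. Larger sets are handled separately, using the fact that a change in their intensity affects many slots at little cost in entropy.

Choose $t_-<1<t_+$ so close to one that all loads $tbp$ lie in the range of Proposition 2.3(a) for $\lambda_0=bp$. We also require
$$\sigma F'(tbp)\ge\gamma\qquad\text{for }t\in[t_-,t_+],$$
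with a fixed sign $\sigma$ and some $\gamma>0$. Put
$$C_1=\kappa^2e^\kappa,\qquad A=(C_1+3)/\gamma,\qquad d=\lceil A^2\rceil.$$
Call a set *long* if it has more than $d$ elements, and *short* otherwise. We shall choose $\theta_0$ small in terms of these constants only.

**The test family.** Let $\pi\in\mathcal B_N(p)$, $w=n\pi$ and $\lambda=tbp$, and put
$$a_j=t\sum_{T\ni j,\ T\text{ long}}w_T.$$
Form an auxiliary Poisson system $\tilde w$. It contains the short sets with intensities $tw_T$ and, for each $j$, a dummy copy of $\{j\}$ with intensity $a_j$. All its loads equal $\lambda$, and all its sets have size at most $d$. Denote its slot counts by $\tilde X_j$ and its number of successes by $\tilde S$.

Under $P_t$, this system is independent of the long sets, which have intensities $tw_T$. Under $Q$, the two parts remain independent, but:

- the auxiliary system is tilted by $e^{-\theta\tilde S}/\tilde Z$, where $\tilde Z=\mathbf E_{\tilde w}e^{-\theta\tilde S}$;
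- the intensities of the long sets are multiplied by $x=1-\sigma A\theta$.

The configuration $\eta$ consists of the short and the long sets, without the dummies.

By Lemma 2.1(a), $E_Q|\eta|=tn(1+O(\theta(d+A)))$, which gives Condition 1 for small $\theta_0$. Adding one auxiliary point changes $\theta\tilde S$ by at most $\kappa\theta d$. Condition 2 therefore follows from Lemma 2.1(b) and the fact that the number of long sets is Poisson with mean $O(N)$.

**Condition 3.** Under $P_t$, the long sets have total intensity at most $\frac1d\sum_ja_j$. Since $h(x)\le A^2\theta^2\le d\theta^2$,
$$E_Q\mathcal L+\theta E_Q\tilde S\le-\log\tilde Z+\theta^2\sum_ja_j.\tag{3.3}$$

We now compare $S$ with $\tilde S$. Let $Y_j$ count the short, non-dummy points containing $j$. For $B\sim\mathrm{Poi}_a$, put $\varphi_y(a)=\mathbb Ef(y+B)$. Then
$$E_Q[f(X_j)\mid Y_j=y]=\varphi_y(xa_j).$$

Given $Y_j=y$, the number of dummies at $j$ has law proportional to $e^{-\theta f(y+k)}\mathrm{Poi}_{a_j}(k)$. For $\theta\le1$, this law gives mass at most $e^\kappa a_j$ to $k\ne0$, so the variance of $f(y+k)$ is at most $C_1a_j$. The derivative of its mean with respect to $\theta$ is minus that variance. Hence
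$$E_Q[f(\tilde X_j)\mid Y_j=y]\ge\varphi_y(a_j)-C_1\theta a_j.$$

We have $|\varphi_y'|\le\kappa$ and $|\varphi_y''|\le2\kappa$. By Lemma 2.1(a), the law of $Y_j$ is within $O(\theta d)$ of $\mathrm{Poi}_{\lambda-a_j}$, so
$$E_Q\varphi'_{Y_j}(a_j)=F'(\lambda)+O(\theta d).$$
Taylor's formula now gives, for small $\theta_0$,
$$E_Qf(X_j)-E_Qf(\tilde X_j)\le\theta a_j\big(-\gamma A+C_1+O(\theta(Ad+A^2))\big)\le-2\theta a_j.$$

Combining this with (3.3) and Proposition 2.3(a), we get
$$E_Q\mathcal L+\theta E_QS\le-N\log M_\theta(\lambda)-c\,\theta^2t\sum_{T\text{ short}}w_T\binom{|T|}2-\theta^2t\sum_{T\text{ long}}w_T|T|.$$
For $|T|\ge2$ we have $\binom{|T|}2\ge|T|/2$, and $\theta\ge1-e^{-\theta}$. Thus Condition 3 holds with the bound (3.2) and some $c_0>0$. Lemma 3.2 proves the first assertion.

**The case $p=p_*$.** Let $d$ be the given budget, and choose $t_\pm$ and $\theta_0$ according to Proposition 2.3(c). Take $P_t=\mathbf P_{tw}$ and $Q\propto e^{-\theta S}P_t$. For small $\theta_0$, Lemma 2.1 gives Conditions 1 and 2. Proposition 2.3(c) gives Condition 3 with the bound (3.2) and $c_0=0$. Lemma 3.2 applies again. $\square$

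### 3.4. Proof of Theorem 1.2

Condition (1.4) implies $\bar\lambda\le\kappa$ and can be written as
$$\sum_{k>\kappa}k^3\frac{\bar\lambda^{k-1}}{k!}\le\frac1{12}.\tag{3.4}$$
Take $t_-=1/2$, $t_+=1/(1-p)$ and $\theta_0>\bar\lambda/s$. Since $M_\theta(\lambda)\ge e^{-\lambda}$, the number $s_0$ in Lemma 3.2 is smaller than $s$.

**The test family.** Put $z=e^{-\theta}$, $\lambda=tbp\le\bar\lambda$, $u_j=tw_{\{j\}}$ and $a_j=\lambda-u_j$. Let $P_t=\mathbf P_{tw}$. Under $Q$, the $\eta_T$ are independent, with the following laws:

- $\eta_\emptyset$ has law $\mathrm{Poi}_{tw_\emptyset}$;
- $\eta_{\{j\}}$ has law proportional to $z^{f(k)}\mathrm{Poi}_{u_j}(k)$;
- $\eta_T$ has law $\mathrm{Poi}_{z^2tw_T}$ for $|T|\ge2$.

Condition 2 follows from independence. Since $\sum_ku_j^kz^{f(k)}/k!\ge e^{u_jz}\ge1$, estimate (3.4) gives
$$E_Q\eta_{\{j\}}\le u_jz+\sum_{k>\kappa}k\frac{u_j^k}{k!}(1-z^k)\le u_jz+u_j(1-z)=u_j.$$
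Also $\pi(\emptyset)\ge1-p$. Hence $tn(1-p)\le E_Q|\eta|\le tn$, which gives Condition 1.

**Condition 3.** The sets with $|T|\ge2$ contribute at most $\frac12h(z^2)\sum_ja_j$ to the entropy. We may therefore bound $E_Q\mathcal L+\theta E_QS$ slot by slot.

Fix a slot and drop its index. Let $X'$ be its number of singletons, and let $Y\sim\mathrm{Poi}_{az^2}$ be its number of other attempts. Its contribution is
$$-\log M_\theta(u)+\theta E_Q\big[f(X'+Y)-f(X')\big]+\tfrac a2h(z^2).\tag{3.5}$$

Let $\ell(k)=k-f(k)$ be the number of lost messages, and put
$$K(u)=e^{u(1-z)}M_\theta(u)=\sum_k\mathrm{Poi}_{uz}(k)\,z^{-\ell(k)}.$$
The function $K$ is non-decreasing. By (3.4) and $u\le\kappa$,
$$0\le K(u)-1=e^{-uz}\sum_{k>\kappa}\frac{u^k}{k!}(1-z^k)\le1-z.$$
Substituting $f(k)=k-\ell(k)$ shows that (3.5) equals
$$-\log M_\theta(\lambda)-\tfrac a2(1-z)^2+\mathcal R,$$
where
$$\mathcal R=\log\frac{K(\lambda)}{K(u)}-\theta E_Q\big[\ell(X'+Y)-\ell(X')\big].$$

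In the sums over $(k,m)$ below, $k\ge0$, $m\ge1$ and $k+m>\kappa$. We write $q=\ell(k+m)-\ell(k)=f(k)+m$. First,
$$\log\frac{K(\lambda)}{K(u)}\le K(\lambda)-K(u)=e^{-\lambda z}\sum_{k,m}\frac{u^ka^m}{k!\,m!}(1-z^q).$$
Second, using $e^{-az^2}\ge e^{-az}$, $f(k)+2m\le2q$ and $\theta q\ge1-z^q$,
$$\begin{aligned}
\theta E_Q\big[\ell(X'+Y)-\ell(X')\big]&=\frac{e^{-uz-az^2}}{K(u)}\sum_{k,m}\frac{u^ka^m}{k!\,m!}z^{f(k)+2m}\,\theta q\\
&\ge e^{-\lambda z}\sum_{k,m}\frac{u^ka^m}{k!\,m!}\frac{z^{2q}}{K(u)}(1-z^q).
\end{aligned}$$
Furthermore,
$$(1-z^q)\Big(1-\frac{z^{2q}}{K(u)}\Big)\le q(2q+1)(1-z)^2\le3(k+m)^2(1-z)^2.$$
Grouping the terms by $r=k+m$ and using $\lambda^r-u^r\le ar\lambda^{r-1}$ together with (3.4), we obtain
$$\mathcal R\le3(1-z)^2\sum_{r>\kappa}r^2\,\frac{\lambda^r-u^r}{r!}\le\frac a4(1-z)^2.$$

Finally, $\sum_ja_j=tN\alpha(\pi)$. Summing over the slots gives Condition 3 with the bound (3.2) and $c_0=1/8$. Lemma 3.2 completes the proof. $\square$

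### 3.5. Proof of Theorem 1.3

The upper bound was proved in Section 3.1. For the lower bound, let $\pi\in\mathcal D_N(d)$ and $w=n\pi$. Take $\delta$ from Proposition 2.3(b), with $\delta<\lambda_*$, and put
$$J=\{j:|\lambda_j-\lambda_*|\le\delta/2\},\qquad\Gamma(\theta)=\inf_{\lambda>0}\log M_\theta(\lambda).$$
Choose $t_\pm$ so close to one that, throughout $[t_-,t_+]$,
$$|t\lambda_j-\lambda_*|\le\delta\quad(j\in J),\qquad|t\lambda_j-\lambda_*|\ge\delta/4\quad(j\notin J).$$
Put $\theta_0=\varepsilon_0/d$, with $\varepsilon_0$ small. Both $t_\pm$ and $\varepsilon_0$ will depend only on $\kappa$.

**The test family.** Take $P_t=\mathbf P_{tw}$ and
$$Q\propto\exp\Big(-\theta\sum_{j\in J}f(X_j)\Big)P_t.$$
Conditions 1 and 2 follow from Lemma 2.1, which needs bounded loads only on $J$. By Proposition 2.3(b),
$$E_Q\mathcal L+\theta E_QS\le-|J|\,\Gamma(\theta)+\theta\sum_{j\notin J}E_Qf(X_j).$$

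Outside any neighbourhood of $\lambda_*$, the function $F$ is bounded away from $s_*$. The pointwise bound in Lemma 2.1(a) therefore gives, for $j\notin J$ and small $\varepsilon_0$,
$$E_Qf(X_j)\le e^{4\kappa^2\theta d}F\big(t\lambda_je^{-2\kappa\theta d}\big)\le s_*-\gamma$$
with some $\gamma=\gamma(\kappa)>0$. On the other hand, for small $\varepsilon_0$,
$$\Gamma(\theta)\le\log M_\theta(\lambda_*)\le-\theta s_*+\tfrac12\kappa^2\theta^2\le-\theta(s_*-\gamma).$$
Each slot outside $J$ thus contributes at most $-\Gamma(\theta)$ as well. Condition 3 holds with bound $\Gamma$, and $\Lambda=\Gamma$ in Lemma 3.1.

**The range of $s$.** For $0\le\theta\le1$, tilting a Poisson law by $e^{-\theta f}$ gives a density of at least $e^{-\kappa}$. The tilted variance of $f$ is therefore at least $e^{-\kappa}$ times the original one, and
$$\log M_\theta(\lambda)\ge-\theta F(\lambda)+\tfrac12e^{-\kappa}\theta^2\operatorname{Var}_{\mathrm{Poi}_\lambda}(f).$$
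Near $\lambda_*$ the variance is bounded away from zero, and elsewhere $F$ is bounded away from $s_*$. Hence
$$\Gamma(\theta)\ge-\theta s_*+c_1\theta^2,\qquad0\le\theta\le1,$$
for some $c_1=c_1(\kappa)\in(0,s_*)$.

Lemma 3.1 now applies with $s_0=s_*-c_1\varepsilon_0/d$. By definition, $\theta s+\Gamma(\theta)\ge-I_*(s)$ for all $\theta\ge0$. Consequently, for $s\in(s_0,s_*)$,
$$\frac1N\log\mathbb P_\pi(S_N\le sN)\ge-I_*(s)-o(1)$$
uniformly in $\pi\in\mathcal D_N(d)$. The theorem follows with $c=\min\{c_1\varepsilon_0,\ s_*-F(bd_0)\}$. $\square$

## References

[BK99] Y. Birk and Y. Keren, Judicious use of redundant transmissions in multichannel ALOHA networks with deadlines, *IEEE J. Sel. Areas Commun.* 17 (1999).

[DZ10] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 2010.

[H87] B. Hajek, A conjectured generalized permanent inequality and a multiaccess problem, in *Open Problems in Communication and Computation*, Springer, 1987.

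[KK23] W. König and C. Kwofie, The throughput in multi-channel (slotted) ALOHA: large deviations and analysis of bad events, arXiv:2301.08180.

[KM88] J. Körner and K. Marton, Random access communication and graph entropy, *IEEE Trans. Inform. Theory* 34 (1988).

[KS22] W. König and H. Shafigh, Multi-channel ALOHA and CSMA medium-access protocols: Markovian description and large deviations, arXiv:2212.08588.

[Li11] G. Liva, Graph-based analysis and optimization of contention resolution diversity slotted ALOHA, *IEEE Trans. Commun.* 59 (2011).

[Lo11] L. Lovász, Subgraph densities in signed graphons and the local Simonovits–Sidorenko conjecture, *Electron. J. Combin.* 18 (2011).

[LP17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[W04] L. Wu, Estimate of spectral gap for continuous gas, *Ann. Inst. H. Poincaré Probab. Statist.* 40 (2004).
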